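# The Learning Curve of Weak-to-Strong Learning over Finite Base Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting from Aslam's proposal that a weak hypothesis be judged by its mutual information with the label, we determine the minimax learning curve of weak-to-strong learning over finite base classes. Fix a finite label set, a loss with finitely many actions, and any closed set of joint distributions of label and prediction as the weak-learning guarantee. With $N$ base hypotheses and $m$ examples, where $N,m\to\infty$ and $\ln m=o(\ln N)$, the minimax expected loss is $(1+o(1))\Delta((\ln N)/m)$. Here $\Delta$ is a distortion-rate function defined by conditional mutual information. One algorithm, which scans the base class but does not know the guarantee, attains this curve for all guarantees. For two labels, error $\epsilon$ takes asymptotically $(\ln N)/(2C\epsilon)$ examples, where $C$ is the mutual information that the guarantee forces on balanced data. We also show that, for a small edge, boosters which only reweight the sample and make $N^{o(1)}$ calls cannot attain the curve.

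## 1 Introduction

Boosting turns a *guarantee* about weak hypotheses into an accurate predictor. In the setting of AdaBoost [6], the guarantee is an error of at most $1/2-\gamma$ under every distribution. Aslam [1] argued that error is too coarse a summary. In his view a weak hypothesis is described by the joint distribution of its prediction and the label, and should be scored by mutual information. He bounded the *training* error of his algorithm InfoBoost, and his evidence on *testing* error was experimental.

Later work has addressed parts of this proposal. Hatano and Warmuth [10] showed that InfoBoost exploits one-sided hypotheses in fewer rounds than AdaBoost. Bressan et al. [2, 3] characterized which two-label guarantees on false positives and false negatives can be boosted, and Brukhim et al. [4] related multiclass accuracy to list learning. For the usual guarantee, Larsen and Ritzert [14] determined the sample complexity up to constant factors in terms of VC dimension, and Høgsgaard [12] gave a tight bound for AdaBoost. Liang and Sur [15] obtained exact asymptotics for boosting under particular data models. To our knowledge, no earlier result determines the sample complexity of a general guarantee.

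In this paper, we ask what testing error a given guarantee permits, and we show that mutual information gives the asymptotically exact answer. We allow any closed guarantee on finite alphabets and any loss with finitely many actions. A weak hypothesis may be post-processed before the guarantee is checked. For a base class of size $N$ and $m$ examples, with $N,m\to\infty$ and $\ln m=o(\ln N)$, we give a formula for the minimax expected loss, including its leading constant (Theorem 3).

The formula can be evaluated. We solve it for all two-label guarantees under classification error, and for multiclass accuracy guarantees under list losses. We also apply it to a $k$-label guarantee on normalized mutual information, whose sample complexity turns out to be linear in $k$.

Our optimal algorithm keeps weights on the whole base class, so it takes time polynomial in $N$ and is not a black-box booster. We give a black-box booster governed by the same function $\Delta$, with a worse constant. We then prove that some loss in the constant is unavoidable for boosters that reweight the sample.

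## 2 Motivation

Consider the two joint distributions in Figure 1. Both have error $1/2-\gamma$. For small $\gamma$, the first has mutual information about $2\gamma^2$ and the second about $\gamma\ln 2$. (All logarithms are natural.)

| symmetric | $-1$ | $+1$ | one-sided | $-1$ | $+1$ |
|---|---|---|---|---|---|
| $-1$ | $1/4+\gamma/2$ | $1/4-\gamma/2$ | $-1$ | $1/2$ | $0$ |
| $+1$ | $1/4-\gamma/2$ | $1/4+\gamma/2$ | $+1$ | $1/2-\gamma$ | $\gamma$ |

*Figure 1: Two joint distributions with equal error. Each row is a label and each column a prediction.*

Selecting one of $N$ hypotheses conveys $\ln N$ nats, or $(\ln N)/m$ per example. Chance alone can therefore produce a hypothesis with this much information about the labels of a sample. We should expect a guarantee to help exactly when it forces *more* information than this, beyond what the learner already knows. We now make the idea precise.

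**The model.** Let $\mathcal Y=\{1,\dots,k\}$, let $\mathcal A$ be a finite set of actions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss. A *guarantee* is a closed set $\mathcal W$ of distributions on $\mathcal Y\times\mathcal Z$, with $\mathcal Z$ finite, in which every distribution on $\mathcal Y$ occurs as a marginal.

Weak hypotheses map a countable set $\mathcal X$ to a finite alphabet $\mathcal O$ with $|\mathcal O|\ge|\mathcal Z|+k$. A hypothesis $h$ *meets* $\mathcal W$ on a distribution $D$ if, for some randomized map $G:\mathcal O\to\mathcal Z$, the law of $(y,G(h(x)))$ under $D$ lies in $\mathcal W$. A distribution $P$ on $\mathcal X\times\mathcal Y$ is *weakly learnable* by $\mathcal H$ if, for every finitely supported $D$ on the support of $P$, some $h\in\mathcal H$ meets $\mathcal W$ on $D$.

We study
$$\epsilon^*(N,m)=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\text{learner}}\ \sup_{P}\ \mathbb E[\text{loss on a fresh example}].$$
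Here $P$ is weakly learnable by $\mathcal H$. The learner knows $\mathcal H$ and $\mathcal W$, may randomize, and sees $m$ independent examples. The guarantee, loss and alphabets are fixed throughout, and constants may depend on them.

Most familiar guarantees are *closed under correction*: $\mathcal Z=\mathcal Y$, and moving mass within a row onto the diagonal preserves membership. For these we also treat the *classical model*, in which $\mathcal O=\mathcal Y$ and there is no post-processing.

**The formula.** Let $\mu$ be the law of a pair $(U,Y)$, where $U$ is finitely valued side information. Its Bayes loss is
$$L(\mu)=\sum_u\min_a\sum_y\mu(u,y)\ell(a,y).$$
A *query* is a distribution $\lambda$ on the support of $\mu$. A *valid reply* is a channel $V(z|u,y)$ such that the law of $(Y,Z)$ under $\lambda V$ lies in $\mathcal W$. Define
$$\Phi(\mu)=\sup_{\lambda}\ \min_{V\text{ valid for }\lambda} I_{\mu V}(Y;Z\mid U),\qquad \Delta(r)=\sup\{L(\mu):\Phi(\mu)\le r\}.\tag{1}$$
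Note that validity is checked under $\lambda$, while information is measured under $\mu$. For a distribution $q$ on $\mathcal Y$, we write $L(q)$ and $\Phi(q)$ for the case of constant $U$. We assume $L_{\max}=\max_qL(q)>0$, since otherwise some action has no loss on any label.

For each action $a$, the distributions $q$ for which $a$ is a Bayes action form a polytope $Q_a$. Let $\mathcal Q$ be the finite set of all vertices of these polytopes. It contains the point masses. For classification error it consists of the uniform distributions on sets of labels.

**Lemma 1**

(a) *If $\alpha\nu\le\mu$ pointwise, then $\Phi(\mu)\ge\alpha\Phi(\nu)$.*

(b) *$\Delta$ is nondecreasing, equals $L_{\max}$ for $r\ge\ln k$, and satisfies $\Delta(\alpha r)\ge\alpha\Delta(r)$ for $0<\alpha\le1$. In particular, it is continuous on $(0,\infty)$.*

(c) *In Equation 1 it suffices to take $U\in\mathcal Q$ and $\mu(q,y)=p(q)q(y)$, for a distribution $p$ on $\mathcal Q$.*

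(d) *$\Delta(0)=\max\{L(q):q\in\mathcal Q,\ \Phi(q)=0\}$, and $\Delta(r)\le\Delta(0)+O(r)$.*

*Proof.* (a) Every query for $\nu$ is a query for $\mu$. Moreover,
$$I_{\mu V}(Y;Z|U)=\min_R\sum_{u,y}\mu(u,y)\,\mathrm{KL}\big(V(\cdot|u,y)\,\|\,R(\cdot|u)\big),$$
which is monotone and homogeneous in $\mu$.

(b) The first two claims follow from the definition and $\Phi\le\ln k$. For the third, take $(u_1,y_1)$ in the support of $\mu$. Scale $\mu$ by $\alpha$ and put the remaining mass on $(u_0,y_1)$, where $u_0$ is new. To answer a query, move its mass from $(u_0,y_1)$ to $(u_1,y_1)$, take the best reply for $\mu$, and use the same output law at both points. The new law has $\Phi\le\alpha\Phi(\mu)$ and $L\ge\alpha L(\mu)$.

(c) Let $\mu$ be the law of $(U',Y)$. Write each $\mu(\cdot|u')$ as a mixture of vertices of a polytope $Q_a$ containing it. This gives a Markov chain $U'-U-Y$ with $U\in\mathcal Q$, and the law $\nu$ of $(U,Y)$ has $L(\nu)=L(\mu)$.

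Given a query for $\nu$, draw $U'$ from its conditional law given $U$. This produces a query for $\mu$. Let $Z$ be generated by the best reply to that query. The induced channel from $(U,Y)$ to $Z$ is valid, and
$$I(Y;Z|U)\le I(Y;Z|U,U')\le I(Y;Z|U').$$
The first step uses $Y\perp U'\mid U$, and the second uses $Z\perp U\mid(U',Y)$. Hence $\Phi(\nu)\le\Phi(\mu)$.

(d) If $\mu$ is as in (c) and $\Phi(\mu)\le r$, then (a) gives $p(q)\Phi(q)\le r$ for every $q$. Thus $L(\mu)$ is at most the stated maximum plus $r\sum_{q:\Phi(q)>0}1/\Phi(q)$. A single $q$ attains the maximum at $r=0$. ∎

## 3 InfoCast

In this section, we give an algorithm that attains $\Delta$ and prove that no learner does better. We call it *InfoCast* (Figure 2). The InfoBoost update makes the *last* hypothesis independent of the label. InfoCast makes *every* hypothesis nearly independent of the label, given a forecast.

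The method is defensive forecasting [19], applied to a logarithmic form of multicalibration [11], with a minimax step as in [7]. Noarov and Roth [17] recently used defensive forecasting for two-label online boosting under an edge condition. Our forecasts differ in that they may depend on the label, provided the action does not. This lets us work with finitely many forecasts without rounding them.

A *forecast* is a pair $u=(a_u,q_u)$, where $q_u$ is a vertex of $Q_{a_u}$. Let $\mathcal U$ be the set of forecasts. A *plan* $\rho$ gives, for each label $y$, a distribution $\rho(\cdot|y)$ on forecasts with $q_u(y)>0$, such that the law of $a_u$ is the same for all $y$. The plans form a polytope.

Let $\Theta$ be the set of conditional distributions $\theta(y|u,o)$, for $u\in\mathcal U$ and $o\in\mathcal O$, whose entries are multiples of $1/(km)$. Let $h_0$ be an additional constant hypothesis. Define
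$$g_{h,\theta}(x,y;\rho)=\sum_{u:\,q_u(y)>0}\rho(u|y)\,\frac{\theta(y|u,h(x))}{q_u(y)} .$$

> **Given:** $(x_1,y_1),\dots,(x_m,y_m)$; a class $\mathcal H$ with $|\mathcal H|\le N$; a loss $\ell$.
>
> **Initialize** $w_1(h_0,\theta)=\frac1{2|\Theta|}$ and $w_1(h,\theta)=\frac1{2N|\Theta|}$ for $h\in\mathcal H$, $\theta\in\Theta$.
>
> **For** $t=1,\dots,m$:
> 1. By a fixed rule, find a plan $\rho_t$ such that, for every $y$,
> $$\sum_{h,\theta}w_t(h,\theta)\,g_{h,\theta}(x_t,y;\rho_t)\le\sum_{h,\theta}w_t(h,\theta).$$
> 2. Draw an action from the action law of $\rho_t$.
> 3. Update $w_{t+1}(h,\theta)=w_t(h,\theta)\,g_{h,\theta}(x_t,y_t;\rho_t)$.
>
> **Output:** choose $t$ uniformly. On a new instance $x$, perform steps 1 and 2 with $w_t$ and $x$.

*Figure 2: InfoCast*

Step 1 is a linear program of constant size, and $|\Theta|\le(km+1)^{k|\mathcal U||\mathcal O|}$. The algorithm therefore uses a number of arithmetic operations polynomial in $N$ and $m$. It never consults $\mathcal W$.

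### 3.1 Analysis

We first check that step 1 is feasible. Let $q$ have full support, and let $a$ be a Bayes action for $q$. Write $q=\sum_up_uq_u$ as a mixture over forecasts with $a_u=a$. Then $\rho(u|y)=p_uq_u(y)/q(y)$ is a plan, and for every $h$ and $\theta$,
$$\sum_yq(y)\,g_{h,\theta}(x,y;\rho)=\sum_up_u\sum_{y:\,q_u(y)>0}\theta(y|u,h(x))\le1 .$$
By compactness such a plan exists for every $q$. The minimax theorem now gives one plan that satisfies step 1 for all labels at once.

The total weight thus never exceeds 1. Taking logarithms of a single weight and applying Jensen's inequality, we obtain
$$\sum_{t=1}^m\sum_u\rho_t(u|y_t)\ln\frac{\theta(y_t|u,h(x_t))}{q_u(y_t)}\le\ln\frac1{w_1(h,\theta)}.\tag{2}$$

Now consider the following *empirical experiment*. Choose $t$ uniformly, set $(X,Y)=(x_t,y_t)$, and draw $U$ from $\rho_t(\cdot|y_t)$. Let $\hat\mu$ be the law of $(U,Y)$, and let
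$$K=\mathbb E\,\mathrm{KL}\big(\hat\mu(\cdot|U)\,\|\,q_U\big).$$

Fix $h$. Multiply the conditional law of $Y$ given $(U,h(X))$ by $1-1/m$, and round each entry up to a multiple of $1/(km)$. Each row still sums to at most 1, so some $\theta\in\Theta$ dominates the result. For $m\ge2$ we have $\ln(1-1/m)\ge-2/m$. With this $\theta$, the left side of Equation 2 is therefore at least
$$m\big[I(Y;h(X)|U)+K\big]-2 .$$
Put $\delta_m=(\ln(2|\Theta|)+2)/m=O((\ln m)/m)$. Applying this to $h_0$ and to each $h\in\mathcal H$ gives
$$K\le\delta_m,\qquad I(Y;h(X)\mid U)\le\frac{\ln N}m+\delta_m.\tag{3}$$

Next we use weak learnability. Given a query $\lambda$ for $\hat\mu$, reweight the empirical experiment by $\lambda(U,Y)/\hat\mu(U,Y)$. This induces a distribution $D$ on the sample, on which some $h\in\mathcal H$ meets $\mathcal W$ through a map $G$.

The conditional law of $Z=G(h(X))$ given $(U,Y)$ is unchanged by the reweighting, and it is a valid reply to $\lambda$. By data processing, its information is at most $I(Y;h(X)|U)$. Hence $\Phi(\hat\mu)\le(\ln N)/m+\delta_m$, and
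$$L(\hat\mu)\le\Delta\Big(\frac{\ln N}m+\delta_m\Big).\tag{4}$$

It remains to compare $L(\hat\mu)$ with the average loss of step 2, which in expectation over the actions is $\Lambda=\mathbb E_{\hat\mu}\ell(a_U,Y)$. Let $\mu^\circ(u,y)=\hat\mu(u)q_u(y)$. Squared Hellinger distance is at most KL divergence. So for any $f$ with values in $[0,1]$, the triangle inequality gives
$$\Big|\sqrt{\mathbb E_{\hat\mu}f}-\sqrt{\mathbb E_{\mu^\circ}f}\Big|\le\Big(\sum_{u,y}\big(\sqrt{\hat\mu}-\sqrt{\mu^\circ}\big)^2\Big)^{1/2}\le\sqrt K .$$
Let $a^*_u$ be a Bayes action for $\hat\mu(\cdot|u)$. Since $a_u$ is a Bayes action for $q_u$,
$$\sqrt\Lambda\le\sqrt{\mathbb E_{\mu^\circ}\ell(a_U,Y)}+\sqrt K\le\sqrt{\mathbb E_{\mu^\circ}\ell(a^*_U,Y)}+\sqrt K\le\sqrt{L(\hat\mu)}+2\sqrt K .$$
Finally, $w_t$ is independent of $(x_t,y_t)$, so the expected loss of the output is $\mathbb E\Lambda$. With Equations 3 and 4, this proves the following.

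**Theorem 1** *For every guarantee, every $m\ge2$, and every $P$ weakly learnable by a class of size at most $N$, the expected loss of InfoCast is at most*
$$\Big(\sqrt{\Delta\big((\ln N)/m+\delta_m\big)}+2\sqrt{\delta_m}\Big)^2,\qquad \delta_m=O\Big(\frac{\ln m}m\Big).$$

The argument applies to any finite $\mathcal O$, and so also to the classical model.

### 3.2 Optimality

We now construct hard problems. Fix $\mu$ and $r>\Phi(\mu)$, and first take $m=\lfloor(\ln N)/r\rfloor$. We hide a few informative features among $N$ uninformative ones. Such planted models are known to exhibit all-or-nothing behavior [18], and our bound on the likelihood ratio is the soft-covering argument of [8]. The additional difficulty is that the guarantee must hold exactly, under *every* reweighting.

**The channels.** Call a pair $c=(u,y)$ in the support of $\mu$ a *cell*, and let $n_0$ be the number of cells. Regard $\mathcal O$ as containing $\mathcal Z$ and a further symbol $y^*$ for each label $y$. Let $\eta$ be the reciprocal of an integer. For a channel $W$ into $\mathcal Z$, define
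$$W^\eta(z|c)=\eta\max\{0,\lfloor W(z|c)/\eta\rfloor-1\},$$
and put the remaining mass on $y^*$, where $y$ is the label of $c$.

All nonzero entries of $W^\eta$ are at least $\eta$, and the entry at $y^*$ is nonzero. Also,
$$W^\eta(z|c)>0\ \Longrightarrow\ W^\eta(z|c)+\eta\le W(z|c).\tag{5}$$
Let $\mathcal V$ be the finite set of channels $W^\eta$ for which $I_{\mu W}(Y;Z|U)\le\Phi(\mu)$. Choose $\Phi(\mu)<r_1<r_2<r$. Each row of $W^\eta$ is within $2\eta|\mathcal Z|$ of the same row of $W$ in total variation. By uniform continuity, we may fix $\eta$ so that every channel in $\mathcal V$ has conditional information at most $r_1$ under $\mu$.

**The examples.** Create $n=m^3$ examples, whose cells $c_e=(u_e,y_e)$ are drawn independently from $\mu$. For each $V\in\mathcal V$, create $B=\lceil C_0\ln n\rceil$ blocks of $M=\lfloor N/(B|\mathcal V|)\rfloor$ columns, with $C_0$ a constant chosen below.

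In each block, one uniformly chosen column is *planted*, and its entry for example $e$ is drawn from $V(\cdot|c_e)$. All other entries of the block are drawn from
$$R_V(\cdot|u_e)=\sum_y\mu(y|u_e)V(\cdot|u_e,y).$$
These draws are independent given the cells.

The instance $x_e$ lists $e$, $u_e$ and all its entries. The class $\mathcal H$ consists of the at most $N$ coordinate projections onto columns, and does not depend on the random choices. The distribution $P$ is uniform on the $n$ examples.

**Weak learnability.** Put $\tau=\eta^2/(4n_0|\mathcal Z|)$ and $b=\lceil n_0/\tau\rceil+2$. Consider the following event. For each $V$, each set of at most $b$ examples, and each pattern of symbols on that set, the fraction of the planted $V$-columns showing the pattern is within a factor $1\pm\tau$ of its probability given the cells.

There are $O(n^b)$ such conditions, and each nonzero probability is at least $\eta^b$. By the Chernoff bound, the event has probability $1-o(1)$ when $C_0$ is large. Assume that it holds.

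Let $D$ be any distribution on the examples, and let $\lambda$ be the law of the cell under $D$. Let $W$ be the best valid reply to $\lambda$, and let $V=W^\eta\in\mathcal V$. Call $e$ *heavy* if $D(e)>\tau\lambda(c_e)$, and *light* otherwise. There are at most $b-2$ heavy examples.

Choose $h$ uniformly among the planted $V$-columns that output $y_e^*$ on every heavy example $e$. Such columns exist by the event above. For distinct light examples $e,e'$, the law of $(h(x_e),h(x_{e'}))$ is pointwise within a factor $1\pm3\tau$ of $V(\cdot|c_e)\times V(\cdot|c_{e'})$.

For $z\in\mathcal Z$ and each cell with $\lambda(c)>0$, let
$$\xi_{c,z}=\sum_{e\text{ light in }c}D(e|c)\big(\mathbf 1[h(x_e)=z]-V(z|c)\big).$$
In $\mathbb E\xi_{c,z}^2$, the diagonal terms contribute at most $\tau$ and the others at most $3\tau$. Thus $\mathbb E\sum_{c,z}\xi_{c,z}^2\le\eta^2$, and some $h$ has $\xi_{c,z}\le\eta$ for all $c$ and $z$.

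This $h$ never outputs $z$ in a cell where $V(z|c)=0$. By Equation 5, it follows that $\Pr_D[h=z\mid c]\le W(z|c)$ for all $c$ and $z$. Hence
$$\Pr_D[Y=y,\,h=z]\le(\lambda W)(y,z)\qquad\text{for all }y\in\mathcal Y,\ z\in\mathcal Z.\tag{6}$$
The rest of row $y$ lies on $y^*$, a symbol that $h$ outputs only on label $y$. Let $G$ fix $\mathcal Z$ and distribute $y^*$ in proportion to the deficits in Equation 6. The resulting joint distribution is exactly $\lambda W\in\mathcal W$. So $P$ is weakly learnable.

If $\mathcal W$ is closed under correction, simply read $y^*$ as $y$. Equation 6 then shows that $P$ is weakly learnable in the classical model.

**What the learner sees.** The $m$ training examples and the test example are distinct with probability $1-O(1/m)$. Given this, their cells are independent draws from $\mu$. Compare their entries with a *null* model in which no column is planted.

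Given the cells, the likelihood ratio of one block is $\frac1M\sum_iS_i$, where
$$S_i=\prod_{t=1}^{m+1}\frac{V(o_{t,i}|c_t)}{R_V(o_{t,i}|u_t)}$$
and $o_{t,i}$ is the entry of example $t$ in column $i$. Under the null model the $S_i$ are independent with mean 1. Truncate them at $s_0=e^{r_2(m+1)}$. The truncated variables have variance at most $s_0$, and so
$$\mathbb E_{\rm null}\Big|\frac1M\sum_iS_i-1\Big|\le\sqrt{s_0/M}+2\Pr[S_1>s_0\mid\text{column 1 is planted}].$$

The first term is exponentially small in $m$, because $M\ge e^{rm}/O(\ln m)$. Averaged over the cells, the second is $O(1/m)$ by Chebyshev's inequality. Indeed, for a planted column $\ln S_1$ is a sum of $m+1$ independent bounded terms, each of mean at most $r_1$.

The blocks are independent given the cells, and there are $O(\ln m)$ of them. The true and null models are therefore $o(1)$ apart in total variation. In the null model, the test label is independent of everything the learner sees, given the test value of $U$. Every learner thus has expected loss at least $L(\mu)-o(1)$, averaged over $P$. Since $P$ is weakly learnable with probability $1-o(1)$, some weakly learnable $P$ forces this loss.

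**Other sample sizes.** Now let $m$ be arbitrary, and put $\alpha=\min\{1,(\ln N)/(rm)\}$. Use the class just constructed, with a rate $r'\in(\Phi(\mu),r)$ and sample size $m'=\lfloor(\ln N)/r'\rfloor$.

Suppose some learner has worst-case loss $\epsilon$ from $m$ examples. Given $m'$ examples from $P$, call the first one $e_1$, and simulate $m$ draws from the mixture that gives weight $\alpha$ to $P$ and $1-\alpha$ to $e_1$. This mixture has the same support as $P$, so it is weakly learnable.

The simulation consumes a binomial number of examples, with mean at most $(\ln N)/r$. It therefore succeeds with probability $1-o(1)$. We obtain a learner with loss at most $\epsilon/\alpha+o(1)$ on $P$ from $m'$ examples, which proves the following.

**Theorem 2** *Fix $\mu$ and $r>\Phi(\mu)$. As $N\to\infty$, uniformly in $m$,*
$$\epsilon^*(N,m)\ge\big(L(\mu)-o(1)\big)\min\Big\{1,\frac{\ln N}{rm}\Big\}.$$
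*If $\mathcal W$ is closed under correction, this also holds in the classical model.*

We now combine the two bounds. Let $N,m\to\infty$ with $\ln m=o(\ln N)$, and write $r_N=(\ln N)/m$. Then $\delta_m=o(\min\{1,r_N\})$. By Lemma 1(b),
$$\Delta(r_N)\ge L_{\max}\min\{1,r_N/\ln k\},\qquad \Delta(r_N+\delta_m)\le(1+\delta_m/r_N)\Delta(r_N).$$
The bound of Theorem 1 is therefore $(1+o(1))\Delta(r_N)$. For the reverse inequality, pass to a subsequence on which $r_N\to r_\infty\in[0,\infty]$. There are three cases.

- Suppose $r_\infty>0$. Theorem 2 gives $\liminf\epsilon^*\ge L(\mu)$ whenever $\Phi(\mu)<r_\infty$. By Lemma 1(b), the supremum of these values is $\lim\Delta(r_N)>0$.
- Suppose $r_\infty=0$ and $\Delta(0)=0$. By Lemma 1(b) and (d), $\Delta(r)/r$ increases to a finite limit $\kappa>0$ as $r\downarrow0$. Choose $\mu$ and $r>\Phi(\mu)$ with $L(\mu)/r$ arbitrarily close to $\kappa$. Theorem 2 gives $\liminf\epsilon^*/r_N\ge\kappa$, while $\Delta(r_N)\le\kappa r_N$.
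- Suppose $r_\infty=0$ and $\Delta(0)>0$. By Lemma 1(d), $\Delta(r_N)\to\Delta(0)=L(q)$ for some $q$ with $\Phi(q)=0$. Every query for $q$ has a valid reply that ignores the label. So a single instance with label law $q$ is weakly learnable by a constant hypothesis, and it forces loss $L(q)$.

This yields our main result.

**Theorem 3** *Fix any guarantee and any loss with $L_{\max}>0$. If $N,m\to\infty$ and $\ln m=o(\ln N)$, then*
$$\epsilon^*(N,m)=(1+o(1))\,\Delta\Big(\frac{\ln N}m\Big),$$
*and InfoCast attains this value. The same holds in the classical model when $\mathcal W$ is closed under correction and either $\Delta(0)=0$ or $m=O(\ln N)$.*

### 3.3 An Information-Theoretic Perspective

Equation 1 is especially simple for two labels and classification error. For a channel $W$ from labels to predictions, let $I(W)$ be its mutual information when the two labels are equally likely. Define the *capacity* of a guarantee by
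$$C=\sup_\pi\ \min_{W:\ \pi W\in\mathcal W}I(W),$$
where $\pi$ ranges over label distributions. This is $\Phi$ of the uniform distribution.

The set $\mathcal Q$ consists of the uniform distribution and the two point masses. If $\mu$ is as in Lemma 1(c) and gives weight $p$ to the uniform distribution, then $L(\mu)=p/2$, and $\Phi(\mu)\ge pC$ by Lemma 1(a). Conversely, $\Delta(C)\ge1/2$, and Lemma 1(b) extends this to smaller rates. We have shown the following.

**Corollary 1** *For two labels and classification error, if $C>0$ then $\Delta(r)=\min\{1/2,\ r/(2C)\}$. Hence, as $N\to\infty$, with $\epsilon\ge N^{-o(1)}$ bounded away from $1/2$, the number of examples necessary and sufficient for expected error $\epsilon$ is*
$$(1+o(1))\,\frac{\ln N}{2C\epsilon}.$$
*If $C=0$, then $\Delta\equiv1/2$.*

Thus two guarantees have the same asymptotic learning curve precisely when they force the same mutual information. In this minimax sense, Aslam's criterion is the right one for testing error.

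### 3.4 Comparison to Reweighting Boosters

A *reweighting booster* does not see $\mathcal H$. It submits distributions over its training examples, with their true labels. For each one it receives a hypothesis in $\mathcal H$ that meets $\mathcal W$, which it may evaluate anywhere.

Such a booster can also be guided by $\Delta$, using the entropy-reduction argument of Kearns and Mansour [13]. Fix $r>0$. Let $U$ list the outputs of the hypotheses received so far, and let $\mu$ be the empirical law of $(U,Y)$.

While $L(\mu)>\Delta(r)$, we have $\Phi(\mu)>r$. So there is a query $\lambda$ all of whose valid replies carry more than $r$ nats. Reweight the sample by $\lambda/\mu$ and call the weak learner. As in the derivation of Equation 4, the new hypothesis has $I(Y;h(X)|U)>r$, so appending it to $U$ lowers $H(Y|U)$ by more than $r$.

The process stops after at most $T=\lfloor(\ln k)/r\rfloor$ calls, and we predict with the empirical Bayes action given $U$. At most $N^T|\mathcal A|^{|\mathcal O|^T}$ predictors can arise. Hoeffding's maximal inequality gives the following.

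**Theorem 4** *For every guarantee and $r>0$, a reweighting booster that knows $\mathcal W$ makes at most $T=\lfloor(\ln k)/r\rfloor$ calls and has expected loss at most*
$$\Delta(r)+\sqrt{\frac{T\ln N+|\mathcal O|^T\ln|\mathcal A|}{2m}} .$$

For large $N$, this booster reaches loss $\Delta(r)+\beta$ with about $(\ln k)/(2\beta^2)$ times the $(\ln N)/r$ examples that InfoCast uses for loss $\Delta(r)$. The factor does not depend on the guarantee.

We next show that reweighting cannot attain the curve itself. Write $d(\cdot\|\cdot)$ for binary KL divergence. Consider two labels and the guarantee of error at most $1/2-\gamma$. Section 4.1 shows that $C=d(\frac12+\gamma\|\frac12)$, which is at least $2\gamma^2$ by Pinsker's inequality.

Let $r=\gamma^2/1.9$ and $m=\lfloor(\ln N)/r\rfloor$, and consider a booster that makes at most $T=N^{o(1)}=e^{o(m)}$ calls. Take the uniform distribution on $m$ instances, with independent uniformly random labels. Put $\gamma'=1.01\gamma$.

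For a query $D$, let $\tilde P_D$ be the law of a classifier that is correct independently at each instance, with probability $1/2+\gamma'$ on the support of $D$ and $1/2$ elsewhere. Let $P_D$ be $\tilde P_D$ conditioned on having error at most $1/2-\gamma$ under $D$. By Markov's inequality, this condition has probability at least $2(\gamma'-\gamma)$. Note that $P_D$ depends only on the labels in the support of $D$.

Let $R$ be the law of a classifier that is correct independently with probability $1/2+\gamma'/2$ at every instance. At each instance, the divergence of $\tilde P_D$ from $R$ is $(1+O(\gamma))\gamma'^2/2$. For small $\gamma$, we can choose $r_1<r_2<r$ with $r_1$ above this divergence. By Hoeffding's inequality, $P_D(h)\le e^{r_1m}R(h)$ except on a set of $P_D$-probability $e^{-\Omega(m)}$, uniformly in $D$.

We simulate $P_D$ by rejection sampling, as in [9]. Let $\mathcal H$ contain the target and $mT^2$ lists, each of $\lceil e^{r_2m}\rceil$ independent draws from $R$. Then $|\mathcal H|\le N$ for large $N$.

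On each call, the weak learner scans a uniformly chosen list. It accepts $h$ with probability $P_D(h)/(e^{r_1m}R(h))$ when this is at most 1, and rejects $h$ otherwise. If it accepts nothing, it returns the target. Its answer always meets the guarantee, and on an unused list the answer is within $e^{-\Omega(m)}$ of $P_D$ in total variation.

Some list is used twice with probability at most $1/m$. Hence the booster's view, jointly with the labels, is within $o(1)$ of an experiment in which the view is independent of all unseen labels. The test instance is unseen with probability $(1-1/m)^m\to1/e$. Fixing the labels and lists by averaging, we obtain the following.

**Theorem 5** *Fix a sufficiently small $\gamma>0$, and consider two labels and the guarantee of error at most $1/2-\gamma$. Let $m=\lfloor1.9(\ln N)/\gamma^2\rfloor$ and $N\to\infty$. Every reweighting booster making $N^{o(1)}$ calls has worst-case expected error at least $1/(2e)-o(1)$, which exceeds $0.18$ for large $N$. InfoCast has expected error at most $1/7.6+o(1)$, which is below $0.14$ for large $N$.*

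## 4 Examples

We now evaluate $\Delta$ for several guarantees. Throughout, $H_b$ denotes binary entropy, and sample sizes refer to fixed $\epsilon$ as $N\to\infty$.

### 4.1 Two Labels

By Corollary 1 it suffices to compute $C$.

1. *Weighted error.* Suppose $w_1\,\mathrm{FP}+w_2\,\mathrm{FN}\le z$, where FP and FN are the probabilities of a false positive and a false negative, and $0<z<w_1w_2/(w_1+w_2)$. Then $C=I(W_0)$, where $W_0$ has conditional error rates $z/w_1$ and $z/w_2$.

   Indeed, $W_0$ is valid for every $\pi$. The function $I$ is convex in the two rates, and both partial derivatives are negative at $W_0$. For a suitable $\pi$ the constraint is therefore tangent to a level set of $I$, and $W_0$ is the minimizer. The upper limit on $z$ is the boostability threshold of [2].

2. *Error.* Taking $w_1=w_2=1$ and $z=1/2-\gamma$ gives $C=d(\frac12+\gamma\|\frac12)$. For small $\gamma$, the sample complexity is about $(\ln N)/(4\gamma^2\epsilon)$. The standard analysis of the normalized form of Winnow [16] gives twice our upper bound in this case.

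3. *One-sided hypotheses.* Suppose there are no false positives and at least a $\gamma$ fraction of the positives is found, as in [10]. The least informative such channel is valid for every $\pi$, so
$$C=H_b(\gamma/2)-H_b(\gamma)/2=(\gamma\ln2)/2+O(\gamma^2).$$

4. *Mutual information.* Suppose $I(Y;Z)\ge\gamma H(Y)$, with $0<\gamma\le1$ and $|\mathcal Z|\ge3$. The uniform query gives $C\ge\gamma\ln2$. The channel that reveals $Y$ with probability $\gamma$, and otherwise erases it, is valid for every $\pi$. So $C=\gamma\ln2$.

### 4.2 Many Labels

**Accuracy.** Suppose the guarantee is $\Pr[Z=Y]\ge\alpha$, with $0<\alpha<1$. The learner outputs a list of $s<k$ labels, and loses 1 if the list omits $Y$.

Every distribution is a mixture of the uniform distributions on its upper level sets, and these share its Bayes actions. So $\mathcal Q$ consists of uniform distributions on sets $J$ of labels. Let $\mu$ give weight $p_J$ to each set $J$. Put $\phi_j(\beta)=d(\beta\|1/j)$ for $\beta>1/j$, and $\phi_j(\beta)=0$ otherwise. We claim that
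$$\Phi(\mu)=\sum_Jp_J\,\phi_{|J|}(\alpha).$$

For the upper bound, let the reply be correct with probability $\max\{\alpha,1/|J|\}$, and otherwise uniform on the rest of $J$. This is valid for every query and has exactly the stated information.

For the lower bound, suppose a reply has accuracy $\beta_J$ on $J$ under $\mu$. By data processing and convexity, its information is at least
$$\sum_Jp_J\phi_{|J|}(\beta_J)\ \ge\ \sum_Jp_J\phi_{|J|}(\alpha)+\sum_Jp_J\phi'_{|J|}(\alpha)(\beta_J-\alpha).$$
Take the query that weights $J$ in proportion to $p_J\phi_{|J|}'(\alpha)$ and is uniform within $J$. Validity makes the last sum nonnegative. If all these weights vanish, that sum is zero for any query. This proves the claim.

**Corollary 2** *For accuracy $\alpha$ and lists of size $s$, $\Delta$ is the least nondecreasing concave function on $[0,\infty)$ lying above the points*
$$\big(\phi_j(\alpha),\ \max\{0,1-s/j\}\big),\qquad j=1,\dots,k.$$

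The value $\Delta(0)$ recovers the list-size threshold of [4]. For $s=1$ and $\alpha\to1$, the curve becomes the relation of Feder and Merhav [5] between entropy and error. For $\alpha=1/k+\gamma$, excluding one wrong label with failure probability $\epsilon<1/k$ takes asymptotically $(\ln N)/(k\,\epsilon\,d(\frac1k+\gamma\|\frac1k))$ examples.

**Mutual information.** Suppose the guarantee is $I(Y;Z)\ge\gamma H(Y)$, with $0<\gamma\le1/2$ and $|\mathcal Z|\ge k+1$, and the loss is classification error. Here side information matters, since a hypothesis can satisfy the guarantee by repeating what the learner already knows.

For a lower bound on $\Delta$, let $U$ be uniform over $\lfloor k/2\rfloor$ disjoint pairs of labels, with $Y$ uniform in its pair. Given a query with pair weights $w_1\ge w_2\ge\cdots$, let $Z$ report $U$. In the first pair only, let it also reveal $Y$ with probability $\gamma$.

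This reply is valid provided $(1-\gamma)H(w)\ge\gamma(1-w_1)\ln2$. The inequality holds because $w_i\le1/2$ for $i\ge2$. Thus $L=1/2$ and $\Phi\le(\gamma\ln2)/\lfloor k/2\rfloor$.

For an upper bound, let $\mu$ give weight $p_J$ to the uniform distribution on $J$. By averaging, some label $y_0$ has
$$A=\sum_{J\ni y_0,\ |J|\ge2}\frac{p_J}{|J|}\ \ge\ \frac{L(\mu)}k .$$
We may assume $A>0$. In each such $J$, keep only $y_0$ and one other label, and normalize to obtain a law $\nu$ with $2A\nu\le\mu$.

Under $\nu$, the bit $Y'=\mathbf 1[Y\ne y_0]$ is uniform and independent of $U$. So any reply has $I(Y;Z|U)\ge I(W)$, where $W$ is the induced channel from $Y'$ to $Z$.

Now reweight $\nu$ so that $\Pr[Y'=1]=\delta$, and let $W_\delta$ be induced by the best valid reply. Under this query, validity gives
$$I(Y';Z)\ge\gamma\delta\ln(1/\delta)-\delta\ln k .$$
Let $\delta\to0$ along a sequence on which $W_\delta\to W$, and let $E=\{z:W(z|0)=0\}$.

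Write $I(Y';Z)$ as the average divergence of the two rows of $W_\delta$ from their mixture. Row 0 contributes $O(\delta)$. In row 1, the likelihood ratio is at most $1/\delta$ on $E$ and bounded outside $E$. Therefore
$$I(Y';Z)\le\delta\,W_\delta(E|1)\ln(1/\delta)+O(\delta).$$
It follows that $W(E|1)\ge\gamma$. An output in $E$ determines $Y'$, so $I(W)\ge(\gamma\ln2)/2$. By Lemma 1(a), $\Phi(\mu)\ge L(\mu)(\gamma\ln2)/k$.

**Corollary 3** *For $k$ labels, classification error, and the guarantee $I(Y;Z)\ge\gamma H(Y)$ with $0<\gamma\le1/2$ and $|\mathcal Z|\ge k+1$,*
$$\min\Big\{\frac12,\ \frac{\lfloor k/2\rfloor\,r}{2\gamma\ln2}\Big\}\le\Delta(r)\le\frac{k\,r}{\gamma\ln2}.$$
*For fixed $\epsilon<1/2$ and large $N$, the sample complexity is thus $\Theta(k\ln N/(\gamma\epsilon))$, with absolute constants.*

## 5 Conclusions

We have determined the minimax learning curve of weak-to-strong learning for every closed guarantee on finite alphabets and every loss with finitely many actions, over finite base classes with $N,m\to\infty$ and $\ln m=o(\ln N)$. The curve is obtained by comparing the conditional mutual information that the guarantee forces with the rate $(\ln N)/m$. A single algorithm attains it without knowing the guarantee.

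Two questions remain open. We do not know the exact curve when the base class is measured by VC dimension instead of cardinality. Nor do we know the exact curve for reweighting boosters, which by Theorem 5 is a different one.
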